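# The Cost of Synchronizing Without Local Averaging: Mixing-Time Bounds for Noiseless Random Pairwise Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random pairwise synchronization, a node contacts one random partner and moves its clock a fraction $\mu$ of the way toward the partner's clock. This paper compares the convergence time of this protocol with the time $T$ that ideal local averaging needs to halve the worst-case clock spread on the same $N$-node network. We assume exact estimates, independent exchanges at fixed rates, and a fixed stepsize $0<\mu<1$.

On every rooted directed network, the mean-square error of each pair of nodes decays on the time scale $T$. Now suppose that all nodes have comparable influence on the consensus value and that every link in use has normalized rate at least $1/d$. Then the expected error of each pair is halved in time $O(T\log 2d)$, even if the initial clocks are chosen with knowledge of the schedule. This order is attained. If $d$ is also bounded, the expected error of the worst pair is halved in time $O(T+\sqrt T\log N)$. Examples attain the second term to within a factor $(\log\log N)^2$.

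The upper bounds also hold for two-sided gossip. In particular, on every connected bounded-degree graph, the $L^1$ mixing time of the averaging process has the same order as the total variation mixing time of the random walk.

**Index terms:** synchronization, consensus clock, randomized gossip, averaging process, mixing time.

## I. Introduction

A sensor network can agree on a common time without electing a reference node. One approach has each node repeatedly average the clock readings of all its neighbors [3]. Brown, Klein and Wang [1], [2] proposed a lighter protocol in which each correction uses a single partner, so that synchronization can ride on existing traffic. They suggested that avoiding local averaging could reduce overhead. Whether it does depends on how many more corrections are needed. The analysis in [1] decides when the expected squared disagreement decreases at every step. That condition can fail on a three-node directed network, and it gives no comparison with local averaging.

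General rate bounds for randomized consensus are mostly spectral. Boyd et al. [4] related the Euclidean error of symmetric gossip to a spectral gap, and Fagnani and Zampieri [5] analyzed one-sided updates. Touri and Nedić [6] used weighted quadratic Lyapunov functions for random stochastic matrices. Frasca and Hendrickx [7] bounded the fluctuation of the consensus value by the dissipated disagreement. Rate bounds for the related push-sum algorithm are given in [8].

Sharper results are known for two-sided gossip, which probabilists call the averaging process [9]. Its $L^1$ mixing time is at least of the order of the mixing time of the random walk, and at most of the order of the relaxation time multiplied by $\log N$ [9], [10]. More precise analyses cover complete graphs [11], graphs satisfying finite-dimensional Nash inequalities [12], hypercubes and complete bipartite graphs [13], and random regular graphs [14]. Elboim, Peres and Peretz [15] treat general graphs with i.i.d. initial values. We know of no earlier result that determines the order for worst-case initial values on all bounded-degree graphs.

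This paper compares the protocol of [1] directly with local averaging, whose halving time is denoted by $T$. For exact estimates and a fixed stepsize in $(0,1)$, we prove three bounds.

1. On every rooted directed network, pairwise mean-square errors decay on the time scale $T$.
2. If all nodes have comparable influence and link rates are at least $1/d$, the expected error of each pair against worst-case initial clocks is halved in time $O(T\log 2d)$.
3. If $d$ is also bounded, the expected error of the worst pair is halved in time $O(T+\sqrt T\log N)$.

Examples show that the factor $\log 2d$ is needed, and that $T\asymp\log^2N$ is the threshold below which the worst pair can lag by an unbounded factor.

Section II sets up the model and the error measures. Section III states the bounds, Section IV gives the extremal topologies, and Section V concludes. The longer proofs are in the appendices.

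*Notation:* Clock vectors are columns and weight vectors are rows. Powers of vectors are taken entrywise, $\mathbf 1$ is the column of ones, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters named in the result being proved.

## II. System Model

There are $N\ge2$ nodes. Node $i$ initiates exchanges with node $j$ at the times of a Poisson process of rate $p_{ij}$, independently for different ordered pairs. We take $p_{ii}=0$ and scale time so that $\sum_jp_{ij}\le1$ for every $i$. Successive pairs are then i.i.d. with probabilities proportional to $p_{ij}$, which is the messaging model of [1].

Let $(Lx)_i=\sum_jp_{ij}(x_i-x_j)$. We assume throughout that the network is *rooted*: some node can be reached from every node along links $i\to j$ with $p_{ij}>0$. Synchronization from arbitrary initial clocks is impossible otherwise. There is then a unique probability vector $\pi$ with $\pi L=0$, and $\pi_i$ is the mean influence of node $i$ on the consensus value. Define
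$$
\kappa=\frac{\max_i\pi_i}{\min_i\pi_i}\in[1,\infty],\qquad d=\frac1{\min\{p_{ij}:p_{ij}>0\}}.
$$

Balanced traffic, in which each node initiates and receives exchanges at equal rates, has $\kappa=1$. If each node of an undirected graph calls a uniformly random neighbor at unit rate, then $d$ is the maximum degree and $\kappa$ is the ratio of the extreme degrees. A hierarchy whose root never adjusts has $\kappa=\infty$.

### A. Error Measures and Local Averaging

For a stochastic matrix $M$, put
$$
\delta_{ij}(M)=\tfrac12\sum_z|M(i,z)-M(j,z)|=\sup_{\operatorname{osc}(x)\le1}|(Mx)_i-(Mx)_j|
$$
and $\delta(M)=\max_{i,j}\delta_{ij}(M)$. Thus $\delta(M)$ is the worst-case factor by which $M$ shrinks the clock spread. It is submultiplicative.

Ideal local averaging is the flow $\dot x=-\mu Lx$, with solution matrix $H_t=e^{-\mu Lt}$. Its halving time is
$$
T=\min\{t:\delta(H_t)\le1/2\}.
$$
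Up to an absolute factor, $T$ is the total variation mixing time of the random walk with jump rates $\mu p_{ij}$.

## III. Pairwise Synchronization Versus Local Averaging

### A. Drift and Offset Compensation

When node $i$ initiates an exchange with node $j$, it applies
$$
x_i\leftarrow x_i+\mu(x_j-x_i),\qquad 0<\mu<1, \tag{1}
$$
where $x$ is the vector of drifts or of offsets. Hence $x(t)=K_tx(0)$ for a random stochastic matrix $K_t$ with $\mathrm EK_t=H_t$.

The same matrix describes simultaneous compensation. Let $\beta$ be the clock rates and $\Delta$ the current offsets, so that $\dot\Delta=\beta-\mathbf 1$ between exchanges. If each exchange applies (1) to both vectors, induction over the exchanges gives
$$
\beta(t)=K_t\beta(0),\qquad \Delta(t)=K_t\big(\Delta(0)+t(\beta(0)-\mathbf 1)\big).
$$
It therefore suffices to study $K_t$.

### B. Convergence Analysis

The first result concerns initial clocks fixed in advance.

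**Theorem 1 (Mean-Square Convergence).** *On any rooted network, if $\operatorname{osc}(x(0))\le1$ and $t\ge kT$ for an integer $k\ge0$, then*
$$
\max_{i,j}\mathrm E\,(x_i(t)-x_j(t))^2\le4(k+1)\Big(\frac{1+\mu}2\Big)^k .
$$
*For $t<T$, the left side exceeds $1/4$ for some such $x(0)$. Moreover, with constants depending only on $\mu$,*
$$
\mathrm E\,\delta(K_t)\le CN^2e^{-ct/T}. \tag{2}
$$

The proof is in Appendix B.

Now allow the initial clocks to depend on the whole schedule, and define
$$
T_{\rm pair}=\inf\{t:\max_{i,j}\mathrm E\,\delta_{ij}(K_t)\le\tfrac12\},\qquad
T_{\rm all}=\inf\{t:\mathrm E\,\delta(K_t)\le\tfrac12\}.
$$
Jensen's inequality and (2) give $T\le T_{\rm pair}\le T_{\rm all}\le CT\log N$. The next theorem removes the network size from the bound on $T_{\rm pair}$.

**Theorem 2 (Each Pair, Worst Initial Clocks).** *If $\kappa<\infty$, then, with constants depending only on $\mu$ and $\kappa$,*
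$$
\max_{i,j}\mathrm E\,\delta_{ij}(K_t)\le(2d)^Ce^{-ct/T}.
$$
*Consequently $T\le T_{\rm pair}\le CT\log(2d)$.*

The proof is in Appendix C. Bringing all pairs together at once requires one more term.

**Theorem 3 (All Pairs, Worst Initial Clocks).** *If $\kappa<\infty$, then, with constants depending only on $\mu$, $\kappa$ and $d$,*
$$
\mathrm E\,\delta(K_t)\le2\exp\Big(-\frac{ct}{T+\sqrt T\log N}\Big).
$$
*Consequently $T\le T_{\rm all}\le C(T+\sqrt T\log N)$.*

The proof is in Appendix D.

### C. Discussion

*Stepsize.* The time $T$ is proportional to $1/\mu$. At $\mu=1/2$, Theorem 1 brings the mean-square error below $1/4$ by time $21T$. By Jensen's inequality, no stepsize in $(0,1]$ can guarantee this before time $T/2$. The value $1/2$, found in [1] to be nearly optimal for large equiprobable networks, is thus within a factor 42 of optimal in this sense on every rooted network.

*Overhead.* Suppose that $k$ synchronous rounds of $x\leftarrow(I-\mu'L)x$, with $0<\mu'\le1$, halve the worst-case spread. The matrix $H_{8k/\mu}$ is a Poisson mixture of powers of $I-\mu'L$ with mean at least $8k$. By Chebyshev's inequality, the power is at least $2k$ with probability at least $3/4$. Hence $T\le8k/\mu$.

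If every node has $d$ equally likely partners and $\kappa$ is bounded, local averaging therefore uses $\Omega(dT)$ pairwise measurements per node. Protocol (1) uses $O(T\log2d)$ by time $T_{\rm pair}$. For the per-pair criterion, this confirms the saving anticipated in [1].

*Two-sided gossip.* Let the rates be symmetric. Suppose that each unordered link is activated at rate $p_{ij}$ and that both endpoints apply (1) simultaneously. Appendix F shows that Theorems 1–3 remain valid.

For $\mu=1/2$ this is the averaging process. Here $\pi K_t=\pi$, so $\max_i\mathrm E\|K_t(i,\cdot)-\pi\|_1$ is within a factor two of $\max_{i,j}\mathrm E\,\delta_{ij}(K_t)$. Thus, on every connected bounded-degree graph with equal link rates, its $L^1$ mixing time has the order of the random walk mixing time. Estimates that depend only on the order of the Dirichlet form cannot prove this, because bounded changes of conductances can change the mixing time by an unbounded factor [16].

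## IV. Extremal Topologies

Constants in this section depend only on $\mu$.

### A. Equiprobable and De Bruijn Networks

Label $N=d^n$ nodes by the words of length $n$ over $d\ge2$ letters. Each node calls, at rate $1/d$, each word obtained by deleting its first letter and appending a letter. Self-calls are dropped. The traffic is balanced, and $n=1$ gives the equiprobable network of [1]. Two walks with the same jump times and appended letters agree after $n$ jumps, so $T\le2n/\mu$.

The number of nonzero entries in a column of $K_t$ is dominated by a rate-one Yule process, whose second moment is at most $2e^{2t}$. Averaging over pairs of rows shows that some pair has disjoint supports with probability at least $1-2e^{2t}/(N-1)$. Hence $T_{\rm pair}\ge\frac12\log((N-1)/4)$. Together with $T_{\rm pair}\ge T$, this gives
$$
T_{\rm pair}\ge cT\log(2d).
$$
Theorem 2 is therefore sharp for all $d$ and $n$.

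### B. Well-Connected Core with Pendant Paths

On a network with many short paths, some path receives an unlucky schedule and retains its initial offset.

**Theorem 4 (Delayed Worst Pair).** *For infinitely many $n$ and every integer $\ell\in[\sqrt{\log n},\log n]$, there is a symmetric network with $n\le N\le2n$, $d=4$ and $c\ell^2\le T\le C\ell^2$ on which*
$$
T_{\rm all}\ge A\ell^2\qquad\text{whenever } A\ge2\text{ and } A\log^2A\le \frac{c\log n}{\ell}.
$$

The proof is in Appendix E. These networks have
$$
T_{\rm all}\ge \frac{c\sqrt T\log N}{(\log\log N)^2},
$$
and $T_{\rm all}/T\to\infty$ whenever $\ell=o(\log n)$. By Theorem 3, the ratio is bounded whenever $\kappa$ and $d$ are bounded and $T=\Omega(\log^2N)$.

## V. Conclusions and Extensions

With exact estimates and a fixed stepsize in $(0,1)$, random pairwise synchronization matches local averaging in mean square, up to a constant factor in time, on every rooted network. When the nodes have comparable influence, worst-case initial clocks cost at most a factor $O(\log2d)$ for each pair. When $d$ is also bounded, the worst pair costs at most a further $O(\sqrt T\log N)$.

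Three questions remain open: (i) whether Theorem 2 needs a bound on $\kappa$, (ii) the exact iterated-logarithmic factor between Theorems 3 and 4, and (iii) the corresponding comparison with estimation errors or correlated traffic.

## Appendix A: Properties of $K_t$

The matrix $K_{s+t}$ has the law of a product of independent copies of $K_s$ and $K_t$. Reversing time on $[0,t]$ shows that $mK_t$ has the law of $m(t)$, the *mass process* started at the row vector $m$. In this process, an exchange $(k,l)$ moves the fraction $\mu$ of $m_k$ to $m_l$.

In the appendices, the *drift* of a process is its instantaneous conditional mean rate of change. Write $\sigma_k(x)=\sum_lp_{kl}(x_l-x_k)^2$. Expanding (1) shows that the drift of $x^2$ is $-\mu Lx^2-\mu(1-\mu)\sigma$.

Fix $t$ and a row vector $\nu$, and let $w(u)=\nu H_{t-u}$. Then
$$
w(u)x(u)\ \text{is a martingale},\qquad w(u)x(u)^2\ \text{has drift}\ -\mu(1-\mu)w\sigma. \tag{3}
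$$

For the rest of this appendix assume $\kappa<\infty$, so that the network is strongly connected. Since $\pi H_t=\pi$, the column sums of $H_t$ are at most $\kappa$. Put $\chi=8/(1-\mu)$. The first lemma is a weighted and exponential version of the argument in [7].

**Lemma 1.** *For every row vector $\nu$ and column vector $\varphi$,*
$$
\mathrm E\,(\nu(K_t-H_t)\varphi)^2\le\chi\kappa\,\nu^2H_t\varphi^2. \tag{4}
$$
*If $\nu\ge0$, $\|\varphi\|_\infty\le1$, $\theta\ge0$ and $\chi\kappa\theta\|\nu\|_\infty\le\epsilon\le1/2$, then*
$$
\mathrm E\,e^{\theta\nu K_t\varphi}\le e^{\theta\nu H_t(\varphi+\epsilon\varphi^2)}. \tag{5}
$$

*Proof.* Start from $x(0)=\varphi$. The left side of (4) equals $\mu^2\mathrm E\int_0^tw^2\sigma\,du$. Cauchy–Schwarz gives $w(u)^2\le\kappa\nu^2H_{t-u}$. Applying (3) with $\nu^2$ in place of $\nu$ proves (4), with the smaller constant $\kappa\mu/(1-\mu)$.

For (5), let $F=\theta w(x+\epsilon x^2)$. Its drift is $-\theta\epsilon\mu(1-\mu)w\sigma$. Since $\theta w_k\le\epsilon/\chi$, its jump at $(k,l)$ has size at most $2\theta\mu w_k|x_l-x_k|\le1/4$. The rate-weighted sum of squared jumps is at most $4\theta\mu^2(\epsilon/\chi)w\sigma$, which is at most half the size of the drift. Because $e^z-1-z\le z^2$ for $|z|\le1$, the process $e^F$ is a supermartingale. This gives (5). ∎

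The next lemma says that a small entry of the mean matrix is rarely large in $K_t$. Its proof is in the spirit of Neveu's martingale proof of hypercontractivity [17]. Let
$$
R=(I+\mu L)^{-1}=\int_0^\infty e^{-v}H_v\,dv,\qquad \bar H_t=H_tR.
$$
Both matrices are stochastic, and $R\ge I/2$ entrywise.

**Lemma 2.** *There is $c>0$, depending only on $\mu$, such that with $b=c/\log(2d)\le1/2$,*
$$
\mathrm E\,K_t(i,z)^2\le4\bar H_t(i,z)^{1+b}\qquad\text{for all }i,z,t. \tag{6}
$$

*Proof.* Put $g_s(k)=\bar H_s(k,z)>0$. Since $(I+\mu L)g_s\ge0$, every link $k\to l$ satisfies
$$
r:=g_s(l)/g_s(k)\le2d/\mu .
$$
Let $a=(1+b)/2$. We claim that, for $c$ small enough,
$$
\mu(r^a-1)^2\le2\big[a(r-1)-(r^a-1)\big],\qquad0\le r\le2d/\mu. \tag{7}
$$

Consider the ratio of $(r^a-1)^2$ to the right side of (7). It extends continuously to $r\ge0$ and $a\in[1/2,3/4]$, and it equals $1$ when $a=1/2$. For $r>16$ it is at most $r^b/(1-2r^{-1/4})$. Choose $r_0$ with $1-2r_0^{-1/4}\ge\sqrt\mu$. For small $c$, the ratio is at most $1/\mu$ on $[0,r_0]$ by continuity. The same bound holds for $r_0\le r\le2d/\mu$, because $r^b\le\mu^{-1/2}$ there. This proves (7).

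Start the mass process with unit mass at $i$. Put $Z_k(u)=m_k(u)g_{t-u}(k)^a$ and $Z=\sum_kZ_k$. With $r=g_{t-u}(l)/g_{t-u}(k)$, the drift of $Z^2$ is
$$
\mu\sum_{k,l}p_{kl}\Big\{\mu Z_k^2(r^a-1)^2-2ZZ_k\big[a(r-1)-(r^a-1)\big]\Big\}.
$$
This is nonpositive by (7) and $0\le Z_k\le Z$. Finally, $Z(t)\ge m_z(t)/2$ and $Z(0)^2=\bar H_t(i,z)^{1+b}$. ∎

Let $\psi(t)=\max_{i,z}H_t(i,z)$, which is nonincreasing. We bound it by the Nash method [18].

**Lemma 3.** *With constants depending on $\mu,\kappa,d$,*
$$
\psi(t)\le C(t^{-1/2}+N^{-1}),\qquad T\le CN^2,\qquad
\max_i\mathrm E\|K_t(i,\cdot)\|_2^2\le4\psi(t)^b. \tag{8}
$$

*Proof.* The last bound follows by summing (6) over $z$.

Let $\pi f=0$ and $\pi|f|\le2$. Write $\|f\|_\pi^2=\pi f^2$ and $\mathcal E(f)=\frac12\pi\sigma(f)$. Join a maximizer of $|f|$ by a simple path to a node where $f$ vanishes or has the opposite sign. Summing the increments of $f|f|$ along this path and using Cauchy–Schwarz gives
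$$
\|f\|_\infty^2\le CN\|f\|_\pi\mathcal E(f)^{1/2}.
$$
Since $\|f\|_\pi^2\le2\|f\|_\infty$, we obtain $\|f\|_\pi^6\le CN^2\mathcal E(f)$.

Both $H_t$ and its $\pi$-adjoint $H_t^*$ preserve the conditions on $f$, and along either flow $\|f\|_\pi^2$ has derivative $-2\mu\mathcal E(f)$. Hence $\|H_tf\|_\pi^2$ and $\|H_t^*f\|_\pi^2$ are at most $CN/\sqrt t$. Taking $f^{(k)}=1_{\{k\}}/\pi_k-\mathbf 1$ gives
$$
|H_{2t}(i,z)/\pi_z-1|=|\langle H_t^*f^{(i)},H_tf^{(z)}\rangle_\pi|\le CN/\sqrt t .
$$
The first two bounds follow. ∎

## Appendix B: Proof of Theorem 1

Let $V_i=\mathrm E(x_i-\pi x)^2$ and $W=\pi V$. Put $\bar\sigma=\mathrm E\sigma(x)$ and $\Gamma=\mu^2\sum_k\pi_k^2\bar\sigma_k$. An exchange $(k,l)$ changes $x_i-\pi x$ by $\mu(1_{k=i}-\pi_k)(x_l-x_k)$. Using $\pi L=0$, we find
$$
V_i'=-\mu(LV)_i-\mu(1-\mu)\bar\sigma_i-2\mu^2\pi_i\bar\sigma_i+\Gamma,\qquad
W'=-\mu(1-\mu)\pi\bar\sigma-\Gamma. \tag{9}
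$$

We use the known inequality $\operatorname{Var}_\pi(H_Tx)\le\frac12\operatorname{Var}_\pi(x)$ [19]. To see it, restrict to the closed class $\{i:\pi_i>0\}$. There $H_T^*H_T$ is self-adjoint and stochastic with $\delta(H_T^*H_T)\le1/2$, so its eigenvalues on mean-zero functions are at most $1/2$.

For deterministic $x(0)=x$, convexity gives $\bar\sigma(t)\ge\sigma(H_tx)$. Also $\frac{d}{dt}\operatorname{Var}_\pi(H_tx)=-\mu\pi\sigma(H_tx)$. Therefore (9) yields
$$
W(T)\le W(0)-(1-\mu)\big[\operatorname{Var}_\pi(x)-\operatorname{Var}_\pi(H_Tx)\big]\le\lambda W(0),
$$
where $\lambda=(1+\mu)/2$. By the Markov property, $W(kT)\le\lambda^k/4$.

It remains to control nodes with small or zero $\pi_i$. By (9), $\int_t^{t+T}\Gamma\le W(t)$ and $V'\le-\mu LV+\Gamma\mathbf 1$. Hence
$$
\max_iV_i(t+T)\le\max_i(H_TV(t))_i+W(t)\le\tfrac12\max_iV_i(t)+2W(t).
$$
Induction gives $\max_iV_i(kT)\le(k+1)\lambda^k$. Conditioning on $x(t-kT)$, whose spread is at most one, extends this bound to $t\ge kT$. Since $\mathrm E(x_i-x_j)^2\le2V_i+2V_j$, the first claim follows.

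The lower bound follows from Jensen's inequality and $\delta(H_t)>1/2$ for $t<T$. For (2), apply the bound on $V$ to each coordinate vector:
$$
\mathrm E\,\delta(K_t)\le\sum_{i,z}\mathrm E|K_t(i,z)-(\pi K_t)_z|\le N^2\sqrt{k+1}\,\lambda^{k/2}.\qquad∎
$$

## Appendix C: Proof of Theorem 2

We show that a time interval of length $O(T)$ contracts zero-sum row vectors in a suitable $\ell^p$ norm.

Let $s=kT$, with a constant $k\ge2$ chosen below, and let $q=2^{-k}\ge\delta(H_s)$. Call $(i,z)$ *good* if $\bar H_s(i,z)\le2\pi_z$, and *bad* otherwise. Every row of $\bar H_s$ is within total variation distance $q$ of $\pi$, so its bad entries sum to at most $2q$.

Let $K,K'$ be independent copies of $K_s$. Write $K'=G+B$, where $G$ keeps the good entries and $B$ the bad ones. Since $H_s\le2\bar H_s$, Lemma 2 gives, for every $i$,
$$
\mathrm E\sum_zB(i,z)\le4q,\qquad \mathrm E\sum_zG(i,z)^2\le4(2\kappa/N)^b\le CN^{-b}. \tag{10}
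$$
For a row vector $w$ with $w\mathbf 1=0$,
$$
wKK'=w(H_s-\mathbf 1\pi)G+wKB+w(K-H_s)G. \tag{11}
$$

Regard each term of (11) as a linear map defined on all row vectors. It takes values in random row vectors $Y$, with norms $(\mathrm E\|Y\|_p^p)^{1/p}$. The operator norms have the following upper bounds.

| Map | $p=1$ | $p=2$ |
|---|---|---|
| $w\mapsto w(H_s-\mathbf 1\pi)G$ | $2q$ | $C$ |
| $w\mapsto wKB$ | $4q$ | $C$ |
| $w\mapsto w(K-H_s)G$ | $2$ | $CN^{-b/2}$ |

The bounds for $p=1$ follow from row sums and (10).

For $p=2$, the matrices $H_s$ and $\mathbf 1\pi$ have norm at most $\sqrt\kappa$. Summing (4) over the coordinate vectors $\varphi$ then gives $\mathrm E\|wK\|_2^2\le C\|w\|_2^2$. The same bound holds for $G$ and $B$, which are nonnegative and dominated entrywise by $K'$. Independence now gives the first two bounds. For the third, condition on $G$, apply (4) to each of its columns, and use (10):
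$$
\mathrm E\|w(K-H_s)G\|_2^2\le\chi\kappa\sum_i(w^2H_s)_i\,\mathrm E\sum_zG(i,z)^2\le CN^{-b}\|w\|_2^2 .
$$

By the Riesz–Thorin theorem, a map with norms $M_1$ at $p=1$ and $M_2$ at $p=2$ has norm at most $M_1^{1-\vartheta}M_2^\vartheta$ at $1/p=1-\vartheta/2$. For $0<\vartheta\le1/2$, the three norms therefore sum to at most
$$
C\big(\sqrt q+N^{-b\vartheta/2}\big).
$$
Choose constants $k$ and $\Lambda$ with $C(\sqrt q+e^{-\Lambda/2})\le1/2$, and set $\vartheta=\Lambda/(b\log N)$.

If $\vartheta>1/2$, then $N\le e^{2\Lambda/b}\le(2d)^C$, and the theorem follows from (2).

Otherwise, (11) gives $(\mathrm E\|wKK'\|_p^p)^{1/p}\le\frac12\|w\|_p$ for zero-sum $w$. Stochastic matrices preserve zero sums, so this bound can be iterated with independent copies. Take $w$ to be the difference of the $i$th and $j$th coordinate rows. Hölder's inequality gives
$$
\mathrm E\,\delta_{ij}(K_{2ns})\le N^{1-1/p}2^{-n}=e^{\Lambda/(2b)}2^{-n}\le(2d)^C2^{-n}.
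$$
Since $\mathrm E\,\delta_{ij}(K_t)$ is nonincreasing in $t$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

Inequality (5) gives strong concentration once the mass is spread over many nodes. We first show that this happens quickly, except with exponentially small probability. A fragmentation estimate plays a similar role for two-sided updates in [15]. One-sided updates can reconcentrate mass, so we use an induction on scales.

For $m\ge0$, define the excess mass $X_\ell(m)=\sum_z(m_z-1/\ell)_+$.

**Lemma 4.** *There is $c_0\in(0,1)$ such that the following holds for every sufficiently large constant $B$. Let $0<\eta\le1/2$, $1\le\ell\le\eta^BN$ and $s=\ell^2\eta^{-2B}$. If $\nu\ge0$, $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le2/\ell$, then*
$$
\mathrm P\big(X_\ell(\nu K_s)>\eta\big)\le e^{-c_0\eta\ell}.
$$

*Proof.* Set $c_1=1/(4\chi\kappa)$, $c_2=\tanh c_1$ and $\theta=c_1\ell$. Let $\xi$ be a vector of independent uniform signs. Convexity of $\log\cosh$ gives, for $m\ge0$,
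$$
\mathrm E_\xi\, e^{\theta m\xi}=\prod_z\cosh(\theta m_z)\ge e^{c_2\theta X_\ell(m)}. \tag{12}
$$

Write $K_s=K'K''$, with independent factors of durations $s-u$ and $u=\eta^{-B_1}$. Here $B_1<B$ is a constant. Put $\varphi=K''\xi$, $w=\nu H_{s-u}$ and $F(x)=w(x+x^2/2)$. Applying (5) conditionally on $\varphi$ gives
$$
\mathrm E\,e^{\theta\nu K_s\xi}\le\mathrm E\,e^{\theta F(\varphi)}.
$$
By (8) and $1/N\le\eta^B$, we can fix $B_1$ so that $\mathrm EF(\varphi)\le4\psi(u)^b\le c_2\eta/4$. Also $\rho:=\psi(s-u)\le C\eta^B/\ell$.

Let $\Phi(v,x)=\mathrm EF(K_{u-v}x)$ for $x\in[-1,1]^N$. Changing coordinate $k$ changes $\Phi$ by at most $h_k=4(wH_{u-v})_k$. These numbers satisfy $h_k\le4\rho$ and $\sum_kh_k^2\le16\rho$. For large $B$, also $\theta h_k\le1/2$.

Along the clock process started from $\xi$, the process $\Phi(v,x(v))$ is a martingale. Hence the drift of $e^{\theta\Phi}$ is at most $16\theta^2\rho\,e^{\theta\Phi}$. Combining this with the bounded differences inequality for $\xi\mapsto\Phi(0,\xi)$ gives
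$$
\log\mathrm E\,e^{\theta F(\varphi)}\le\theta\,\mathrm EF(\varphi)+C\theta^2(u+1)\rho\le\theta\big(c_2\eta/4+C\eta^{B-B_1}\big).
$$
For large $B$ this is at most $c_2\theta\eta/2$. Now (12) and Markov's inequality prove the lemma with $c_0=c_1c_2/2$. ∎

From now on fix $\varepsilon=1/64$.

**Lemma 5.** *Let $\ell=2^J$ with $C\le\ell\le cN$. For the mass process started from any probability vector,*
$$
\mathrm P\big(X_\ell(m(u))>\varepsilon\text{ for all }u\le C\ell^2\big)\le e^{-c\ell}.
$$

*Proof.* Choose $\alpha\in[0.9,1)$ with $\alpha^{2B}\ge4/5$. For $0\le j\le J$, define
$$
\eta_j=\varepsilon(1-\alpha)\alpha^{J-j},\qquad
\varepsilon_j=\sum_{i\le j}\eta_i,\qquad
\gamma_j=c_0\eta_j2^{j-1},\qquad
s_j=4^j\eta_j^{-2B}.
$$
Then $\varepsilon_j\le\varepsilon$. The condition $\ell\le cN$ ensures $2^j\le\eta_j^BN$ for all $j$.

Let $q_j(t)$ be the supremum, over initial probability vectors, of the probability that $X_{2^j}(m(u))>\varepsilon_j$ throughout $[0,t]$. By the Markov property, $q_j$ is submultiplicative. Let $j_0$ be the first index with $\gamma_j\ge2$. It exists because $\ell\ge C$, and $\gamma_{j_0}\le5$. Put $t_{j_0}=s_{j_0}$ and $t_{j+1}=3t_j+s_{j+1}$. We prove by induction that $q_j(t_j)\le e^{-\gamma_j}$.

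For $j=j_0$, use $X_{2^j}(m)\le2^j\|m\|_2^2$ and $2^j\le10/(c_0\eta_j)$. Markov's inequality, convexity and (8) give $q_j(s_j)\le C\eta_j^{Bb-2}$. This is at most $e^{-5}$ if $B$ was chosen large enough.

For the inductive step, stop when $X_{2^j}(m(u))\le\varepsilon_j$. This occurs by time $3t_j$, except with probability $e^{-3\gamma_j}$. At the stopping time, apply Lemma 4 to $\nu=\min(m,2^{-j})$ with parameters $2^{j+1}$ and $\eta_{j+1}$. The remaining mass adds at most $\varepsilon_j$ to any later excess. Since $\gamma_{j+1}\le2.23\gamma_j$ and $\gamma_j\ge2$,
$$
q_{j+1}(t_{j+1})\le e^{-3\gamma_j}+e^{-2\gamma_{j+1}}\le e^{-\gamma_{j+1}}.
$$

Finally, $t_J\le s_J\sum_{i\ge0}(3/(4\alpha^{2B}))^i\le16s_J\le C\ell^2$, and $\gamma_J\ge c\ell$. ∎

*Proof of Theorem 3.* By submultiplicativity, it suffices to find a time $t\le C(T+\sqrt T\log N)$ with $\mathrm E\,\delta(K_t)\le5/8$. If $T$ is below a fixed constant, (2) does this. Otherwise, since $T\le CN^2$, we can choose a power of two $\ell\asymp\sqrt T$ to which Lemma 5 applies.

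Let $t_1=C\ell^2+6T$, with the constant of Lemma 5. We claim that, for every probability vector $m$ and every $\varphi\in[0,1]^N$ with $\pi\varphi\le\varepsilon$,
$$
\mathrm P(mK_{t_1}\varphi>1/8)\le2e^{-c\ell}. \tag{13}
$$
Stop the mass process when $X_\ell\le\varepsilon$, and let $\nu$ be its truncation at $1/\ell$. Except with probability $e^{-c\ell}$, the remaining time $v$ is at least $6T$. Then $\nu H_v\varphi\le\pi\varphi+2^{-6}\le2\varepsilon$. Inequality (5), with $\theta=\varepsilon\ell/(\chi\kappa)$, gives
$$
\mathrm P(\nu K_v\varphi>4\varepsilon)\le e^{-\varepsilon\theta}.
$$
The discarded mass contributes at most $\varepsilon$, and $5\varepsilon<1/8$. This proves (13).

By Theorem 2, choose $t_2\le CT$ with $\max_{i,j}\mathrm E\,\delta_{ij}(K_{t_2})\le\varepsilon/8$. Consider a product $K'_1K''_1\cdots K'_nK''_n$ of independent factors with alternating durations $t_1$ and $t_2$. Define
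$$
\varphi_r(i)=\tfrac12\|K''_r(i,\cdot)-\pi K''_r\|_1 ,
$$
and call block $r$ *useful* if $\pi\varphi_r\le\varepsilon$. Each block is useful with probability at least $7/8$. Hence at least half the blocks are useful with probability at least $3/4$.

Condition on all the $K''_r$, and follow rows $i$ and $j$ of the partial products. In a useful block, (13) shows that both rows $m$ satisfy $mK'_r\varphi_r\le1/8$, except with conditional probability $4e^{-c\ell}\le e^{-c\ell/2}$. In that event, convexity puts both rows within total variation distance $1/8$ of $\pi K''_r$ at the end of the block. Their distance is at most $1/4$ from then on.

A union bound over pairs gives
$$
\mathrm P\big(\delta(K_{n(t_1+t_2)})>1/4\big)\le1/4+N^2e^{-c\ell n/4}.
$$
For $n=\lceil C\log N/\ell\rceil$ this is at most $1/2$, so the expectation of $\delta$ is at most $5/8$. The elapsed time is at most $C(T+\sqrt T\log N)$. ∎

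## Appendix E: Proof of Theorem 4

Take a member of a family of 3-regular expanders, with $n$ vertices and $n$ large. For a small constant $\alpha>0$, greedily choose a set $S$ of $\lfloor n^\alpha\rfloor$ vertices at mutual distance at least $r=\frac12\log_2n$. Attach a path of $\ell$ new nodes to each vertex of $S$. Give every link rate $1/4$ in both directions. Then $N=(1+o(1))n$ and $\pi$ is uniform.

*The local averaging time.* Walks started at two different tips each stay in their own path for time $c\ell^2$ with probability above $3/4$. Hence $T\ge c\ell^2$.

For the upper bound we use the following theorem [20], [21]. The mixing time of an irreducible reversible continuous-time chain is at most an absolute constant times the largest expected hitting time of a set of stationary measure at least $1/4$.

Observed only while it is in the core, our walk is the expander walk. Its transition probabilities differ from $1/n$ by at most $e^{-ct}$. A period of core time $C\log n$ therefore ends in the target set with probability at least $1/5$.

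The expected time spent in $S$ during such a period is $O(1)$. Indeed, at most one vertex of $S$ is at distance less than $r/2$ from the start, and it contributes $O(1)$. The other vertices are reached before time $r/20$ with probability at most $e^{-cr}$. After time $r/20$ they contribute at most $Cn^\alpha(n^{-1}+e^{-cr})\log n$, which is $o(1)$ for small $\alpha$.

Each excursion into a path has mean duration $O(\ell)$, and the initial passage to the core has mean duration $O(\ell^2)$. Thus $T\le C(\ell^2+\log n)\le C\ell^2$.

*A persistent offset.* Start with $x=1$ on the paths and $x=0$ on the core, and let $t=A\ell^2$. Since $\mathrm E\,\pi x(t)=o(1)$, we have $\min_ix_i(t)\le1/8$ with probability $1-o(1)$.

Number the nodes of one path $1,\dots,\ell$, with its attachment vertex numbered $0$. Let $y$ follow (1) on this path, starting from $1$, with $y_0$ held at $0$. Then $x\ge y$ on the path, and the processes $y$ for different paths are independent.

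Let $\gamma=C\log A$, so that $\gamma\le\ell$ for large $n$. Define a law $\mathrm P'$ by multiplying the rates $k\to k+1$, for $1\le k<\ell$, by $e^{\gamma/\ell}$. Under this law, $\mathrm E'(1-y_\ell(t))$ is the probability that the corresponding biased walk from $\ell$ hits $0$ by time $t$. The function
$$
g(k)=e^{-\gamma k/\ell}+ke^{-\gamma}(e^{\gamma/\ell}-1)
$$
is nonnegative and satisfies $g(0)=1$. Its drift under that walk is zero at $\ell$ and at most $e^{-\gamma}\gamma^2/\ell^2$ at interior nodes. Therefore
$$
\mathrm E'(1-y_\ell(t))\le e^{-\gamma}(1+2\gamma+A\gamma^2)\le1/8,
$$
and the event $E=\{y_\ell(t)\ge3/4\}$ has $\mathrm P'(E)\ge1/2$.

The relative entropy $D$ of the modified Poisson processes on $[0,t]$, with respect to the original ones, is at most $t\ell(e^{\gamma/\ell}-1)^2/4\le A\ell\gamma^2$. The inequality $D\ge\mathrm P'(E)\log(1/\mathrm P(E))-\log2$ gives
$$
\mathrm P(E)\ge\tfrac14e^{-2A\ell\gamma^2}\ge n^{-\alpha/2}
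$$
under the hypothesis on $A$. With probability $1-o(1)$, the event $E$ occurs on at least one path. Thus $\operatorname{osc}(x(t))\ge5/8$ with probability $1-o(1)$, and $\mathrm E\,\delta(K_t)>1/2$. ∎

## Appendix F: Two-Sided Updates

Each coordinate has the same jump law as before. Hence $H_t$, identity (3) and the drift of every linear function of the mass process are unchanged. Joint jumps enter the proofs of Theorems 1–3 in only three ways.

1. In Appendix B, $\pi x$ is now constant. Equation (9) holds with $\Gamma$ and $2\mu^2\pi_i\bar\sigma_i$ deleted, and the rest of that proof applies.
2. In Lemma 1, a jump is the sum of the two one-sided jumps. In Lemma 4, its size is at most $h_k+h_l$. The bounds on jump sizes and on sums of squared jumps at most double, which the constants allow.
3. In Lemma 2, the two one-sided jumps of $Z$ are $\mu m_k(g(l)^a-g(k)^a)$ and $\mu m_l(g(k)^a-g(l)^a)$. They have opposite signs, so the displayed drift of $Z^2$ becomes an upper bound.

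Theorems 1–3 therefore hold for two-sided updates. ∎
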